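\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\setcitestyle{aysep={}}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{P}}

\begin{document}

\title{Scaling the Elephant: A Short Proof of Robust Inference with Dominant Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey, Basak and Das showed that least squares on cluster means is consistent for arbitrary cluster sizes. They also established its asymptotic normality, the consistency of its sandwich variance and the validity of its Wald test under strong, semi-strong and weak within-cluster dependence. We prove these results in about a page, under the same moment assumptions. A single change of scale reduces the three dependence regimes to one problem, which is settled by Lyapunov's theorem and two one-line inequalities. No preliminary convergence rates or comparisons of remainder terms are needed. The same argument yields their five theorems on pooled least squares. We also show that our condition on the cluster sizes is necessary. This identifies two provisos that the original proof uses and that must be read into the original statement.
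\end{abstract}

\section{Introduction}\label{sec:intro}

When observations come in groups that share unobserved shocks, the classical standard errors of least squares are invalid. The usual remedy is the sandwich variance of \citet{eicker1967} and \citet{white1980}, in the clustered form of \citet{liang1986}. Its theory for clusters of unequal and growing size is due to \citet{hansen2019} and \citet{djogbenou2019}. That theory requires each cluster to be a negligible part of the sample.

Several remedies are available when some clusters are not negligible. \citet{sasaki2022} down-weight large clusters, \citet{yomakou2026} develop inverse-size weighting for general estimating equations, and \citet{dey2026} average separate estimates from each cluster. Our subject is the proposal of \citet{dey2024}, henceforth DBD, to run least squares on the $G$ cluster means. Their main theorem is stated in four parts, as their Theorems 4.1--4.4: the estimator is consistent, it is asymptotically normal, White's variance estimator is consistent, and the Wald statistic has a chi-squared limit. Dominant clusters are allowed throughout.

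We know of no other proof of this theorem, and the nearest general results do not imply it. For heterogeneous observations, \citet[Theorem 1]{white1980} and \citet[Theorem 9]{hansen2019} require more than four moments of the regressors, whereas DBD assume four. These results, like those of \citet{yomakou2026}, also keep the covariance of the scores away from zero. For the means of large clusters that are not strongly dependent, this covariance tends to zero.

The vanishing covariance accounts for the length of DBD's proof. The textbook argument for a sandwich estimator \citep[see][Chapter 6]{ding2024} starts from the consistency of $\hat\beta$ and expands the squared residuals. If the target itself vanishes, each remainder needs a rate. DBD therefore derive rates for the estimator and for the scores in each of three regimes, and use them to rank three remainder terms. A seven-term matrix expansion then handles the sandwich, and a separate square-root argument handles the Wald statistic. Seven auxiliary lemmas are used, and the argument is carried out a second time for pooled ordinary least squares (POLS).

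In this paper we avoid these steps. The three inferential conclusions do not depend on the units of the regressors or of the errors. We choose units in which the design matrix and the total score covariance are both of order one, and pass to a subsequence along which both converge. In these units the estimator is not consistent. It is only bounded in probability, but that is enough: each cluster has a small share of the design, so the fitted scores are close to the true scores in Euclidean norm. All three conclusions then follow by continuity at a fixed positive definite matrix. The dependence regime enters through one fourth-moment bound. The complete argument consists of the proofs of Lemma~\ref{lem:main}, Theorem~\ref{thm:main} and Lemma~\ref{lem:sizes}.

The tools are classical, and our contribution is the reduction that makes so few of them sufficient. Like DBD, we apply Lyapunov's theorem and Chebyshev's inequality to the true scores, and the fourth-moment bound for a cluster mean is theirs; we reprove it. \citet{hansen2019} stress that studentized statistics do not depend on the rate of convergence. Comparing fitted and true scores in mean square is a device found in \citet[Section 8]{newey1994}. The passage to subsequences is also standard \citep[see][]{andrews2020}.

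One point about the statement needs care. Under weak or semi-strong dependence, DBD ask that a positive fraction of the clusters be nearly balanced. Their proof also takes the other clusters to be larger and the dependence rate to be well behaved. Without these provisos the theorem is false. We work with the size condition on which their proof actually rests, and show that it is necessary. Our theorem therefore covers every array of cluster sizes for which theirs is true.

Section~\ref{sec:model} sets out the model and the key lemma. Section~\ref{sec:pols} treats POLS. Section~\ref{sec:avg} contains the main theorem and uses nothing from Section~\ref{sec:pols} except Assumption~\ref{as:moments}. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\section{The Model}\label{sec:model}

Consider the regression
\[
Y_g=X_g\beta+\epsilon_g,\qquad g=1,\ldots,G,
\]
where $X_g$ is $N_g\times k$. The dimension $k$ is fixed and the sizes $N_g$ are nonrandom. Sizes and distributions may change with $G$, and limits are taken as $G\to\infty$. The clusters are \emph{nearly balanced} if $\max_gN_g/\min_gN_g$ stays bounded.

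We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The letters $c$ and $K$ denote positive constants that do not depend on $g$ or $G$ and may change between occurrences. For a symmetric matrix, $M\asymp b$ means that every eigenvalue lies in $[cb,Kb]$. A statistic is set to zero if it involves an inverse that does not exist; this event will always have vanishing probability. Our assumptions are numbered as in DBD, and each is implied by its counterpart in their model.

\begin{assumption}\label{as:exog}
$\E[\epsilon_g\mid X_g]=0$ for every $g$.
\end{assumption}

\begin{definition}\label{def:regimes}
Let $h$ be positive and nondecreasing, with $h(m)\to\infty$ and $h(m)/m\to0$. Put
\[
d_g=\begin{cases}
N_g&\text{under strong dependence,}\\
h(N_g)&\text{under semi-strong dependence,}\\
1&\text{under weak dependence,}
\end{cases}
\qquad\text{and}\qquad w_g=\frac{d_g}{N_g}.
\]
\end{definition}

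In every regime, $c\le d_g\le KN_g$.

\begin{assumption}\label{as:indep}
(i) The pairs $(X_g,\epsilon_g)$ are independent. The matrices $\Omega_g=\E[\epsilon_g\epsilon_g'\mid X_g]$ are nonrandom, with diagonal entries at most $K$.
(ii) $\lambda_{\max}(\Omega_g)\le Kd_g$.
\end{assumption}

We impose only upper bounds on individual clusters. A regime may therefore include clusters with weaker dependence, as in Remark 2 of DBD.

Both estimators are least squares fits to independent blocks. Let $(Z_g,v_g)$, $g\le G$, be independent pairs, where $Z_g$ has $k$ columns, and let $\hat\beta$ be the least squares estimator in $y_g=Z_g\beta+v_g$. Put $H_g=Z_g'Z_g$ and $s_g=Z_g'v_g$, suppose that $\E s_g=0$, and define
\[
\hat Q=\sum_gH_g,\qquad Q=\E\hat Q,\qquad M=\sum_g\E[s_gs_g'],\qquad \Sigma=Q^{-1}MQ^{-1}.
\]
The estimation error $\delta=\hat\beta-\beta$, the fitted scores $\hat s_g=Z_g'(y_g-Z_g\hat\beta)$ and the sandwich estimator are given by
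\begin{equation}\label{eq:ls}
\delta=\hat Q^{-1}\sum_gs_g,\qquad
\hat s_g=s_g-H_g\delta,\qquad
\hat\Sigma=\hat Q^{-1}\Big(\sum_g\hat s_g\hat s_g'\Big)\hat Q^{-1}.
\end{equation}
Throughout, $R$ is a fixed $l\times k$ matrix of rank $l$.

\begin{lemma}\label{lem:main}
Let $a$ and $b$ be positive numbers depending on $G$. Suppose that $Q\asymp a$ and $\hat Q-Q=o_P(a)$.
\begin{enumerate}
\item[(i)] $\delta=O_P(\sqrt{\tr M}/a)$.
\item[(ii)] If $M\asymp b$ and $\sum_g\E\|s_g\|^{2p}=o(b^p)$ for some fixed $p>1$, then $\Sigma^{-1/2}\delta\dto N_k(0,I_k)$.
\item[(iii)] If the hypotheses of (ii) hold with $p=2$ and $\sum_g\E\|H_g\|^2=o(a^2)$, then
\[
\frac{\|\hat\Sigma-\Sigma\|}{\|\Sigma\|}\pto0
\qquad\text{and}\qquad
(R\delta)'(R\hat\Sigma R')^{-1}R\delta\dto\chi^2_l.
\]
\end{enumerate}
\end{lemma}

See the Appendix for the proof. Parts (ii) and (iii) do not use part (i).

\section{The Pooled Estimator}\label{sec:pols}

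Let $n=\sum_gN_g$, and let $X$ and $Y$ be the stacked data. The pooled estimator $\hat\beta_{POLS}=(X'X)^{-1}X'Y$ corresponds to $(Z_g,v_g)=(X_g,\epsilon_g)$. In this section, $M=\sum_g\E[X_g'\Omega_gX_g]$ and $\hat\Sigma$ is the usual cluster-robust variance estimator.

\begin{assumption}\label{as:design}
(i) $\E[X'X]\asymp n$ and $X'X-\E[X'X]=o_P(n)$.
(ii) For some $q>1$, $\E\|X_g\|^{2q}\le KN_g^q$.
\end{assumption}

\begin{theorem}\label{thm:polscons}
Under Assumptions \ref{as:exog}, \ref{as:indep} and \ref{as:design}(i), $\hat\beta_{POLS}$ is consistent if $\max_gd_g=o(n)$.
\end{theorem}

Since $h(N_g)\le h(n)=o(n)$, the condition is automatic under semi-strong dependence, as it is under weak dependence. It holds in every regime if $\max_gN_g=o(n)$, and in particular for nearly balanced clusters. These are the three cases of DBD's Theorem 3.1.

\begin{assumption}\label{as:moments}
(i) For some $p>1$, $\E[|\epsilon_{gi}|^{2p}\mid X_g]\le K$ for all $i$ and $g$.
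(ii) With $\sum^*$ denoting summation over pairwise distinct indices,
\[
\E\Big[\sum\nolimits^*\epsilon_{gi}^2\epsilon_{gj}\epsilon_{gs}\Bigm|X_g\Big]\le KN_g^2d_g,\qquad
\E\Big[\sum\nolimits^*\epsilon_{gi}\epsilon_{gj}\epsilon_{gs}\epsilon_{gt}\Bigm|X_g\Big]\le KN_g^2d_g^2.
\]
\end{assumption}

Substituting the three values of $d_g$ in part (ii) gives the six orders assumed by DBD.

\begin{theorem}\label{thm:polsincons}
Under Assumptions \ref{as:exog}, \ref{as:indep}(i), \ref{as:design} with $q=2$ and \ref{as:moments}(i) with $p=2$, $\hat\beta_{POLS}$ is inconsistent unless $\tr M=o(n^2)$.
\end{theorem}

This contains DBD's Theorem 3.2, whose hypotheses give $\lambda_{\min}(M)\ge c(N^*)^2$ for a cluster size $N^*$ with $N^*/n\not\to0$.

\begin{assumption}\label{as:M}
$\sum_g\E[X_g'\Omega_gX_g]\asymp\sum_gN_gd_g$.
\end{assumption}

\begin{theorem}\label{thm:polsinf}
Let Assumptions \ref{as:exog}, \ref{as:indep}(i), \ref{as:design} with $q=p$, \ref{as:moments}(i) and \ref{as:M} hold, and suppose that
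\begin{equation}\label{eq:polssize}
\sum_gN_g^{2p}\Big/\Big(\sum_gN_gd_g\Big)^p\to0.
\end{equation}
Then $\Sigma^{-1/2}(\hat\beta_{POLS}-\beta)\dto N_k(0,I_k)$. If $p=2$, both conclusions of Lemma~\ref{lem:main}(iii) also hold.
\end{theorem}

DBD's matrices $W_G$ and $\hat W_G$ are $\Sigma$ and $\hat\Sigma$ multiplied by $n^2/\sum_gN_g^2$. Theorem~\ref{thm:polsinf} therefore gives their Theorems 3.3--3.5.

\section{The Averaging Estimator}\label{sec:avg}

Let $\bar Y_g$, $\bar X_g$ and $\bar\epsilon_g$ be the means over cluster $g$, with $\bar X_g$ a row vector. Stack the first two into $\bar Y$ and $\bar X$. DBD's estimator and its residuals are
\[
\hat\beta_A=(\bar X'\bar X)^{-1}\bar X'\bar Y,\qquad e_g=\bar Y_g-\bar X_g\hat\beta_A.
\]
With $\sigma_g^2=\E[\bar\epsilon_g^{\,2}\mid X_g]=\mathbf 1'\Omega_g\mathbf 1/N_g^2$, define
\begin{align*}
\hat A_G&=\frac{\bar X'\bar X}{G},&
\hat B_G&=\frac1G\sum_g\bar X_g'\bar X_ge_g^2,&
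\hat V_G&=\hat A_G^{-1}\hat B_G\hat A_G^{-1},\\
A_G&=\E\hat A_G,&
B_G&=\frac1G\sum_g\E[\bar X_g'\bar X_g]\sigma_g^2,&
V_G&=A_G^{-1}B_GA_G^{-1}.
\end{align*}

\subsection{Asymptotic Results and the Wald Test}

\begin{assumption}\label{as:avgdesign}
(i) $A_G\asymp1$ and $\hat A_G-A_G=o_P(1)$.
(ii) $\E\|\bar X_g\|^4\le K$.
\end{assumption}

\begin{assumption}\label{as:B}
$B_G\asymp G^{-1}\sum_gw_g$.
\end{assumption}

The cluster sizes enter through the ratio
\[
\rho_G=\sum_gw_g^2\Big/\Big(\sum_gw_g\Big)^2,
\]
which also appears in Lemma 3 of DBD. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:exog}, \ref{as:indep}(i) and \ref{as:avgdesign}(i) hold.
\begin{enumerate}
\item[(a)] For all cluster sizes and any within-cluster dependence, $\hat\beta_A-\beta=O_P(G^{-1/2})$. In particular, $\hat\beta_A$ is consistent.
\item[(b)] Suppose also that Assumptions \ref{as:moments} with $p=2$, \ref{as:avgdesign}(ii) and \ref{as:B} hold, and that $\rho_G\to0$. Then
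\[
V_G^{-1/2}\sqrt G\,(\hat\beta_A-\beta)\dto N_k(0,I_k),\qquad
\frac{\|\hat V_G-V_G\|}{\|V_G\|}\pto0,
\]
and, under $H_0:R\beta=r$,
\[
G\,(R\hat\beta_A-r)'(R\hat V_GR')^{-1}(R\hat\beta_A-r)\dto\chi^2_l.
\]
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part (a) gives DBD's Theorem 4.1. Part (b) gives their Theorems 4.2--4.4, with variance consistency in the same relative sense as in their proof. The next lemma verifies $\rho_G\to0$ in the cases they treat.

\begin{lemma}\label{lem:sizes}
If at least $cG$ clusters satisfy $w_g\ge c\max_jw_j$, then $\rho_G=O(1/G)$. This hypothesis holds
\begin{enumerate}
\item[(i)] under strong dependence, for all cluster sizes;
\item[(ii)] under weak dependence, if at least $cG$ clusters satisfy $N_g\le K\min_jN_j$;
\item[(iii)] under semi-strong dependence, for the sizes in (ii), if $h(m)/m\le Kh(m_0)/m_0$ whenever $m\ge m_0$.
\end{enumerate}
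\end{lemma}

The sizes in (ii) include nearly balanced clusters. They also include the unbalanced case in which a positive fraction of the clusters are nearly balanced and the rest are larger, by any amount. The condition on $h$ holds for every concave $h:[0,\infty)\to[0,\infty)$.

\begin{remark}
Under the hypotheses of part (a) and Assumptions \ref{as:indep}(ii) and \ref{as:avgdesign}(ii), we have $\sigma_g^2\le\lambda_{\max}(\Omega_g)/N_g\le Kw_g$, and so $\tr(GB_G)\le K\sum_gw_g$. Lemma~\ref{lem:main}(i) then gives $\hat\beta_A-\beta=O_P\big(G^{-1}(\sum_gw_g)^{1/2}\big)$, which is DBD's Corollary 4.1.
\end{remark}

\subsection{Necessity of the Size Condition}

No weaker condition on the sizes can replace $\rho_G\to0$. The following converse is in the spirit of \citet{eicker1963}, who characterized asymptotic normality over families of error distributions.

\begin{result}\label{res:sharp}
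Fix a regime, a function $h$ and any array of cluster sizes with $\rho_G\not\to0$. There is a model with bounded errors that satisfies Assumptions \ref{as:exog}, \ref{as:indep}, \ref{as:moments}, \ref{as:avgdesign} and \ref{as:B}, has $\lambda_{\min}(\Omega_g)\ge1$ and $\lambda_{\max}(\Omega_g)\asymp d_g$, and in which $V_G^{-1/2}\sqrt G(\hat\beta_A-\beta)$ is not asymptotically standard normal.
\end{result}

The model, constructed in the Appendix, thus meets DBD's exact-order assumptions as well as ours. It shows that the words ``$O(G)$ clusters are nearly balanced'' in their theorems need two provisos.

\begin{example}
The remaining clusters cannot be arbitrarily small relative to the balanced ones. Under weak dependence, let $N_1=G$ and $N_2=\cdots=N_G=G^3$. Then $w_1=1/G$ and $\sum_{g\ge2}w_g<1/G^2$, so $\rho_G\to1$.
\end{example}

\begin{example}
The function $h$ cannot be arbitrary, even for nearly balanced clusters. Let $h(m)=j!$ for $(j+1)!\le m<(j+2)!$, $j\ge0$. Take $N_1=(G+1)!$ and $N_2=\cdots=N_G=N_1-1$. Then $w_g\sim w_1/G$ for $g\ge2$, so $\rho_G\to1/4$.
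\end{example}

Neither example affects the cases that DBD work through. In the proof of their Lemma 3, the nearly balanced clusters have weights $w_g$ of a common order, and the other clusters are extremely large and have smaller weights. The first sentence of Lemma~\ref{lem:sizes} covers this situation.

\section{Conclusion}\label{sec:conclusion}

For inference based on cluster means, the three dependence regimes differ only in the scale of the averaged errors. Once that scale is removed, one lemma gives asymptotic normality, variance consistency and the Wald test, and the same lemma applies to POLS. The contrast between the two estimators lies in how the scores grow. A pooled score can be of order $N_g$, so a single large cluster can dominate the sum. An averaged score is of order at most $\sqrt{w_g}$, which is bounded however large the cluster is.

\section*{Appendix}
\setcounter{equation}{0}
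\renewcommand{\theequation}{A.\arabic{equation}}

Besides elementary inequalities, Slutsky's lemma and the continuous mapping theorem, we use two textbook facts.

\emph{Lyapunov's theorem.} If for each $G$ the vectors $s_1,\ldots,s_G$ are independent and centered, $\sum_g\E[s_gs_g']\to M_0$, and $\sum_g\E\|s_g\|^{2p}\to0$ for some $p>1$, then $\sum_gs_g\dto N_k(0,M_0)$. This is a special case of \citet[Proposition 2.27]{vaart1998}.

\emph{Convergence of moments.} If $U_G\dto U$ and $\sup_G\E\|U_G\|^t<\infty$, then $\E\|U_G\|^u\to\E\|U\|^u$ for $0<u<t$ \citep[Section 2.5]{vaart1998}. This is needed only for the negative results, Theorem~\ref{thm:polsincons} and Result~\ref{res:sharp}.

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:main}}

Part (i) holds because $\hat Q^{-1}=O_P(1/a)$ and $\E\|\sum_gs_g\|^2=\tr M$.

For the other parts, replace $Z_g$ by $Z_g/\sqrt a$ and $v_g$ by $v_g\sqrt{a/b}$, so that $H_g$ becomes $H_g/a$ and $s_g$ becomes $s_g/\sqrt b$. By \eqref{eq:ls}, this multiplies $\delta$ by $a/\sqrt b$, and it multiplies $\Sigma$ and $\hat\Sigma$ by $a^2/b$. The three statistics in (ii) and (iii) are unchanged, so we may assume that $a=b=1$.

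It suffices to show that every subsequence has a further subsequence along which the conclusions hold. By compactness, we may therefore assume that $Q\to Q_0$ and $M\to M_0$, with both limits positive definite. Then $\hat Q\pto Q_0$ and $\Sigma\to\Sigma_0=Q_0^{-1}M_0Q_0^{-1}$. Lyapunov's theorem gives
\begin{equation}\label{eq:clt}
\delta=\hat Q^{-1}\sum_gs_g\dto N_k(0,\Sigma_0),
\end{equation}
which proves (ii).

For (iii), let $S$ and $\hat S$ be the $G\times k$ matrices with rows $s_g'$ and $\hat s_g'$. Then
\[
\E\|S'S-M\|^2\le\sum_g\E\|s_g\|^4\to0,
\qquad
\|\hat S-S\|^2\le\|\delta\|^2\sum_g\|H_g\|^2\pto0.
\]
The first inequality uses independence. The second uses \eqref{eq:ls}, and its limit follows from \eqref{eq:clt} and Markov's inequality. Hence $S'S\pto M_0$, $\|S\|^2=\tr(S'S)=O_P(1)$, and
\[
\|\hat S'\hat S-S'S\|\le\|\hat S-S\|\,\big(2\|S\|+\|\hat S-S\|\big)\pto0.
\]
Thus $\hat\Sigma=\hat Q^{-1}\hat S'\hat S\hat Q^{-1}\pto\Sigma_0$. Since $\Sigma_0$ and $R\Sigma_0R'$ are positive definite, both claims follow from this, \eqref{eq:clt} and the continuous mapping theorem.\qed

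\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:polscons}}

We have $\tr M\le\max_g\lambda_{\max}(\Omega_g)\tr Q\le Kn\max_gd_g=o(n^2)$. Apply Lemma~\ref{lem:main}(i) with $a=n$.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:polsincons}}

By convexity, $\|\epsilon_g\|^{2p}\le N_g^{p-1}\sum_i|\epsilon_{gi}|^{2p}$. Whenever Assumptions \ref{as:design}(ii) and \ref{as:moments}(i) hold with $q=p$, it follows that
\begin{equation}\label{eq:score}
\E\|s_g\|^{2p}\le\E\big[\|X_g\|^{2p}\,\E[\|\epsilon_g\|^{2p}\mid X_g]\big]\le KN_g^{2p}.
\end{equation}
Put $U_G=n^{-1}\sum_gs_g$. Minkowski's inequality and \eqref{eq:score} with $p=2$ give $\E\|U_G\|^4\le K$. If $\delta\pto0$, then $U_G\pto0$, because $U_G=(\hat Q/n)\delta$ with probability tending to one. Convergence of moments then gives $\tr M/n^2=\E\|U_G\|^2\to0$.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:polsinf}}

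Take $a=n$ and $b=\sum_gN_gd_g$. Lemma~\ref{lem:main}(ii) applies by \eqref{eq:score} and \eqref{eq:polssize}. Now let $p=2$ and $L=\max_gN_g$. Condition \eqref{eq:polssize} gives $L^2=o(b)$, while $b\le KLn$, so $L=o(n)$. Hence $\sum_g\E\|H_g\|^2\le K\sum_gN_g^2\le KLn=o(n^2)$, and Lemma~\ref{lem:main}(iii) applies.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}

Take $(Z_g,v_g)=(\bar X_g,\bar\epsilon_g)$, $a=G$ and $b=\sum_gw_g$. Then
\[
Q=GA_G,\qquad M=GB_G,\qquad \Sigma=V_G/G,\qquad \hat\Sigma=\hat V_G/G,
\]
and Assumptions \ref{as:exog}, \ref{as:indep}(i) and \ref{as:avgdesign}(i) supply the standing hypotheses of Lemma~\ref{lem:main}.

(a) Since $\sigma_g^2\le\tr\Omega_g/N_g\le K$, we have $\tr M\le K\tr Q\le KG$. Apply Lemma~\ref{lem:main}(i).

(b) Expand
\[
\Big(\sum_i\epsilon_{gi}\Big)^4
=\sum\nolimits^*\epsilon_{gi}\epsilon_{gj}\epsilon_{gs}\epsilon_{gt}
+6\sum\nolimits^*\epsilon_{gi}^2\epsilon_{gj}\epsilon_{gs}+T_g,
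\]
where $T_g$ collects the products with at most two distinct indices. There are at most $7N_g^2$ of these, and by H\"older's inequality each has conditional mean at most $K$. Assumption~\ref{as:moments} and $d_g\ge c$ therefore give
\[
\E[\bar\epsilon_g^{\,4}\mid X_g]\le K\,\frac{d_g^2+d_g+1}{N_g^2}\le Kw_g^2.
\]
Since $\E\|\bar X_g\|^4\le K$, it follows that
\[
\sum_g\E\|s_g\|^4\le K\sum_gw_g^2=K\rho_Gb^2=o(b^2),
\qquad
\sum_g\E\|H_g\|^2\le KG=o(a^2).
\]
Assumption~\ref{as:B} says that $M\asymp b$. Parts (ii) and (iii) of Lemma~\ref{lem:main} now give the three conclusions, since $R\hat\beta_A-r=R\delta$ under $H_0$.\qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:sizes}}

The first claim follows from $\rho_G\le\max_gw_g/\sum_gw_g\le1/(c^2G)$. In case (i), every $w_g$ equals one. In case (iii), let $N=\min_gN_g$. Then $\max_gw_g\le Kh(N)/N$, while $w_g\ge h(N)/(KN)$ whenever $N_g\le KN$, because $h$ is nondecreasing. Case (ii) is the same calculation with $1$ in place of $h$.\qed

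\bigskip
\noindent\textbf{Proof of Result \ref{res:sharp}}

Let $k=1$, $X_{gi}=1$ and $\epsilon_{gi}=\sqrt{w_g}\,\eta_g+\zeta_{gi}$, where the $\eta_g$ and $\zeta_{gi}$ are independent uniform signs. The errors are bounded because $w_g\le K$. We have $\Omega_g=I+w_g\mathbf 1\mathbf 1'$, so $\lambda_{\min}(\Omega_g)\ge1$ and
\[
\lambda_{\max}(\Omega_g)=1+d_g\asymp d_g,\qquad \sigma_g^2=w_g+1/N_g\asymp w_g.
\]
For distinct indices, conditioning on $\eta_g$ gives $\E[\epsilon_{gi}^2\epsilon_{gj}\epsilon_{gs}]=w_g(1+w_g)$ and $\E[\epsilon_{gi}\epsilon_{gj}\epsilon_{gs}\epsilon_{gt}]=w_g^2$. There are at most $N_g^3$ and $N_g^4$ such terms, respectively, so Assumption~\ref{as:moments}(ii) holds. The other assumptions are immediate.

The standardized estimator is $U_G=\sum_g\bar\epsilon_g/(\sum_g\sigma_g^2)^{1/2}$. It is a linear combination of independent signs whose coefficients satisfy $\sum_j\alpha_j^2=1$. Retaining only the coefficients of the $\eta_g$,
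\[
\E U_G^4=3-2\sum_j\alpha_j^4\le3-\frac{2\sum_gw_g^2}{(\sum_g\sigma_g^2)^2}\le3-c\rho_G.
\]
Also $\E U_G^6\le15$, since replacing the signs by standard normal variables cannot decrease any term in the expansion of this moment. If $U_G\dto N(0,1)$, convergence of moments would give $\E U_G^4\to3$, and hence $\rho_G\to0$, contrary to the hypothesis.\qed

\begin{thebibliography}{99}

\bibitem[Andrews et al.(2020)]{andrews2020}
Andrews, D.~W.~K., Cheng, X. and Guggenberger, P. (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics} 218, 496--531.

\bibitem[Dey et al.(2024)]{dey2024}
Dey, S., Basak, G.~K. and Das, S. (2024). The elephant in the cluster: Robust inference with dominant groups. arXiv:2408.13514. Numbering refers to the version with this title.

\bibitem[Dey et al.(2026)]{dey2026}
Dey, S., Basak, G.~K. and Das, S. (2026). Linear regression: Inference based on cluster estimates. arXiv:2602.04691.

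\bibitem[Ding(2024)]{ding2024}
Ding, P. (2024). \emph{Linear Model and Extensions}. arXiv:2401.00649.

\bibitem[Djogbenou et al.(2019)]{djogbenou2019}
Djogbenou, A.~A., MacKinnon, J.~G. and Nielsen, M.~\O. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{Journal of Econometrics} 212, 393--412.

\bibitem[Eicker(1963)]{eicker1963}
Eicker, F. (1963). Asymptotic normality and consistency of the least squares estimators for families of linear regressions. \emph{Annals of Mathematical Statistics} 34, 447--456.

\bibitem[Eicker(1967)]{eicker1967}
Eicker, F. (1967). Limit theorems for regressions with unequal and dependent errors. \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability} 1, 59--82.

\bibitem[Hansen and Lee(2019)]{hansen2019}
Hansen, B.~E. and Lee, S. (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} 210, 268--290.

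\bibitem[Liang and Zeger(1986)]{liang1986}
Liang, K.-Y. and Zeger, S.~L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

\bibitem[Newey and McFadden(1994)]{newey1994}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~4, 2111--2245. Elsevier.

\bibitem[Sasaki and Wang(2022)]{sasaki2022}
Sasaki, Y. and Wang, Y. (2022). Non-robustness of the cluster-robust inference: With a proposal of a new robust method. arXiv:2210.16991.

\bibitem[van der Vaart(1998)]{vaart1998}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[White(1980)]{white1980}
White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica} 48, 817--838.

\bibitem[Yomakou et al.(2026)]{yomakou2026}
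Yomakou, A.~M., Taamouti, A. and Tsyawo, E.~S. (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.

\end{thebibliography}

\end{document}
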